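\documentclass[11pt,a4paper,oneside]{amsart}
\usepackage{amsmath,amsthm,amssymb,a4wide}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\def\cA{\mathcal A}\def\cC{\mathcal C}\def\cD{\mathcal D}\def\cF{\mathcal F}
\def\cG{\mathcal G}\def\cJ{\mathcal J}\def\cK{\mathcal K}\def\cL{\mathcal L}
\def\cM{\mathcal M}\def\cS{\mathcal S}\def\cT{\mathcal T}\def\cZ{\mathcal Z}
\def\P{\mathsf P}\def\E{\mathsf E}\def\R{\mathbb R}\def\F{\mathbb F}
\def\ud{\mathrm d}\def\1{\mathbf 1}\def\eps{\varepsilon}\def\tW{\widetilde W}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\title[Vanishing noise in stopper vs.\ singular controller games]{Vanishing noise selects a randomised stopping time in convex monotone stopper vs.\ singular controller games}
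\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine the vanishing-noise limit of the equilibrium stopping time in a class of zero-sum games between a stopper and a singular controller. The state is a possibly degenerate diffusion in $\R^d$, perturbed by an independent Brownian motion of intensity $\gamma$. We assume that the coefficients are affine, the stopping payoff depends only on time, and the running payoff is smooth, Lipschitz, convex and strictly increasing along one direction of the flow. From every initial state in the continuation region, the equilibrium stopping times then converge as $\gamma\to0$, without passing to subsequences, to a randomised stopping time. The limit is the only maximiser of an explicit linear functional over the stopper's optimal randomised strategies in the unperturbed game. The maximum is the coefficient of $\gamma$ in the expansion of the value, and it vanishes exactly when there is just one such strategy. The limit need not be the first entry time to the stopping region: in an example with deterministic limit dynamics it has an exponential density on an interval. The stopping regions themselves are stable without convexity. For smooth Lipschitz data, with the slope of the stopping payoff uniformly below the cost of control, they converge locally at rate $\gamma$ in a weighted measure.
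\end{abstract}

\maketitle

\section{Introduction}

We study the vanishing-noise limit of zero-sum games between a stopper and a singular controller. The controller steers a diffusion in $\R^d$ with a process of bounded variation, the stopper decides when the game ends, and the diffusion matrix may be degenerate. Adding an independent Brownian motion of intensity $\gamma>0$ removes the degeneracy. We ask what happens to the equilibrium of the perturbed game as $\gamma\to0$.

Bovo, De Angelis and Issoglio \cite{BDI} characterised the value of the non-degenerate game by a variational inequality. Bovo, De Angelis and Palczewski \cite{BDP} introduced the perturbation in order to treat degenerate games. For smooth payoffs they proved that the values converge at rate $\gamma$, and they showed that first entry to the stopping region is an optimal feedback rule in the limit game. Their abstract also announces almost sure convergence of the stopping times. What is proved, and what their main theorem needs, is a one-sided inequality along a subsequence, for a control that does not depend on $\gamma$ \cite[Lem.\ 4.6]{BDP}. In equilibrium the control does depend on $\gamma$. It has remained open whether the time at which the game actually ends has a limit.

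We answer this question, in every dimension and for any degeneracy, when the dynamics is affine, the stopping payoff depends only on time, and the running payoff is Lipschitz, convex and strictly monotone along one direction of the flow. Theorem \ref{thm:main} shows that, from any point of the continuation region, the equilibrium stopping times converge to a \emph{randomised} stopping time, which is singled out by a variational principle. The same principle gives the first-order term of the value. In this class the rate $\gamma$ of \cite{BDP} is attained if and only if the stopper has more than one optimal randomised strategy in the limit game.

The limit is in general not the first entry time. In Example \ref{ex:slide} the limit dynamics is deterministic and the optimally controlled state enters the stopping region at time zero. Yet the perturbed games end, asymptotically, at an exponential time if that time is less than one, and at maturity otherwise. In Example \ref{ex:sign} the limit is a function of the noise that has been removed from the dynamics. These effects are not caused by an instability of the stopping regions. Theorem \ref{thm:regions} shows that the regions converge locally at rate $\gamma$ in a weighted measure. That theorem needs smooth Lipschitz data and a strict gradient condition, but no convexity, monotonicity or affine structure. We do not prove a selection theorem for non-convex games.

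Our method starts from a dual problem that is affine in $\gamma$. Limit points of its solutions maximise a linear functional on a convex set, so their uniqueness cannot come from strict concavity. It comes from the rotation invariance of Brownian motion. Given two maximisers, we mix them with martingale weights driven by a new Brownian motion, and we rotate the perturbing noise by a small angle towards the new one. The loss is quadratic in the angle and the gain is linear, unless the two adjoint processes are proportional. Monotonicity then forces the maximisers to coincide. The proof of Theorem \ref{thm:regions} is separate. It rests on a lower bound, uniform in $\gamma$, for the expected time that the uncontrolled process needs to travel from the controller's action region to the stopping region.

Games of this type were first solved in one dimension by Hernandez-Hernandez, Simon and Zervos \cite{HSZ}. Constrained control directions are treated in \cite{BDP2}. Bovo and De Angelis \cite{BD} construct a saddle point for one-dimensional non-degenerate dynamics, a stopping payoff depending only on time and a convex increasing running payoff; see also \cite{BM}. Our conditions on the payoffs are modelled on theirs. For feedback stopping rules against classical controls see \cite{Pe}.

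We borrow several ideas. That pure equilibria of perturbed games approximate mixed equilibria is Harsanyi's purification principle \cite{Ha}. The weak topology on randomised stopping times is due to Baxter and Chacon \cite{BC}, and it was combined with minimax theorems in \cite{TV,DMP}. Our dual problem follows Bismut \cite{Bi}, and it resembles the dual for American options under transaction costs \cite{CJ}. The first-order expansion is an envelope argument of Danskin's type \cite{Da}. Mixing strategies with martingale weights comes from repeated games with incomplete information \cite{AM,DM}. For the elliptic obstacle problem, the stability in measure of coincidence sets goes back to Caffarelli \cite{Ca}.

Section \ref{sec:setting} contains the assumptions and the main results. Section \ref{sec:dual} develops the duality and identifies the equilibria of the perturbed games. In Section \ref{sec:conv} we prove Theorem \ref{thm:main} and work out the examples. Section \ref{sec:regions} proves Theorem \ref{thm:regions}. Section \ref{sec:ext} treats random payoffs, irreversible controls and convex games without monotonicity.

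\subsection{Notation}
We write $|\cdot|$ and $\langle\cdot,\cdot\rangle$ for the Euclidean norm and scalar product, and $B_R$ for the ball of radius $R$ centred at the origin. The gradient $\nabla$ and the Hessian $D^2$ act on the space variable. For processes, $L^2$ and ``a.e.''\ refer to $\ud t\otimes\P$. The constant $C$ may change from line to line and never depends on $\gamma$.

\section{Setting and Main Results}\label{sec:setting}

Fix $T<\infty$. Let $W$ and $\tW$ be independent Brownian motions of dimensions $d'$ and $d$ on their canonical space, and let $\F=(\cF_s)$ be their augmented filtration. All $\F$-martingales are continuous. We denote by $\cT_t$ the set of stopping times bounded by $T-t$.

A \emph{control} is a process $\xi_s=\int_{[0,s]}n_r\,\ud\nu_r$. Here $n$ is progressively measurable with $|n|=1$, and $\nu$ is adapted, non-decreasing and right-continuous with $\nu_{0-}=0$. The class $\cA_t$ consists of the controls with $\E[\nu_{T-t}^2]<\infty$. For $\gamma\in[0,1]$ the state is
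\begin{equation}\label{eq:sde}
X_s=x+\int_0^s b(X_r)\,\ud r+\int_0^s\sigma(X_r)\,\ud W_r+\gamma\tW_s+\xi_s,\qquad X_{0-}=x .
\end{equation}
The controller pays the stopper
\[
\cJ^\gamma_{t,x}(\xi,\tau)=\E\Big[g(t+\tau,X_\tau)+\int_0^\tau h(t+s,X_s)\,\ud s+\int_{[0,\tau]}f(t+s)\,\ud\nu_s\Big].
\]
A constant discount rate can be absorbed in $f,g,h$. We work with the upper value
\[
v^\gamma(t,x)=\inf_{\xi\in\cA_t}\sup_{\tau\in\cT_t}\cJ^\gamma_{t,x}(\xi,\tau),\qquad u^\gamma=v^\gamma-g .
\]
Let $\cL^\gamma$ be the generator of the uncontrolled process, and set
\[
\cG^\gamma=\partial_t+\cL^\gamma,\qquad \Theta^\gamma=h+\cG^\gamma g,\qquad \Theta=\Theta^0 .
\]

\begin{assumption}[Standing conditions]\label{ass:gen}\
\begin{itemize}
\item[(i)] The coefficients $b,\sigma$ are Lipschitz and of class $C^2$.
\item[(ii)] The cost $f\in C^2([0,T])$ is positive and non-increasing. The payoffs $g\in C^3$ and $h\in C^2$ are non-negative and Lipschitz on $[0,T]\times\R^d$, and $D^2g$ is bounded.
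\item[(iii)] The function $\Theta$ is bounded from below and Lipschitz in $x$, uniformly in $t$.
\item[(iv)] There is $\kappa>0$ such that $|\nabla g|\le f-\kappa$.
\end{itemize}
\end{assumption}

The functions $u^\gamma$ are non-negative and continuous, and they vanish at $t=T$ (see \cite[Cor.\ 5.4]{BDP} for $\gamma=0$). The stopping region is $\cS^\gamma=\{u^\gamma=0\}$. For the game started at time zero, the stopping rule of \cite{BDP} is
\begin{equation}\label{eq:theta}
\theta^\gamma(\xi)=\inf\big\{t\ge0:(t,X_t)\in\cS^\gamma\text{ or }(t,X_{t-})\in\cS^\gamma\big\}.
\end{equation}
We use the following part of \cite[Thm.\ 3.3]{BDI}, whose hypotheses follow from Assumption \ref{ass:gen}.

\begin{theorem}[\cite{BDI}]\label{thm:bdi}
For $\gamma\in(0,1]$ and $d+2<p<\infty$ we have $v^\gamma\in W^{1,2,p}_{\ell oc}([0,T]\times\R^d)$. The gradient $\nabla v^\gamma$ is continuous, $|\nabla v^\gamma|\le f$, and
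\[
\cG^\gamma v^\gamma+h\ge0\ \text{ a.e.\ on }\{v^\gamma>g\},\qquad
\cG^\gamma v^\gamma+h\le0\ \text{ a.e.\ on }\{|\nabla v^\gamma|<f\}.
\]
\end{theorem}

The selection theorem requires more structure.

\begin{assumption}[Convex monotone games]\label{ass:cvx}\
\begin{itemize}
\item[(i)] The drift is $b(x)=Ax+a$, and the columns of $\sigma$ are $\sigma_j(x)=C_jx+c_j$.
\item[(ii)] The function $g$ depends only on $t$, and $h(t,\cdot)$ is convex.
\item[(iii)] Let $\ud\Phi_t=A\Phi_t\,\ud t+\sum_jC_j\Phi_t\,\ud W^j_t$, with $\Phi_0$ the identity matrix. There is $e\in\R^d$ such that, almost surely, $\langle\nabla h(t,y),\Phi_te\rangle>0$ for all $(t,y)$.
\end{itemize}
\end{assumption}

Condition (iii) holds if $e$ is a common eigenvector of $A$ and the $C_j$ and $\langle\nabla h,e\rangle>0$. It also holds if all $\partial_{x_i}h$ are positive, the $C_j$ are diagonal and the off-diagonal entries of $A$ are non-negative. The matrix $\sigma$ may have any rank, including zero.

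Under Assumption \ref{ass:cvx}(i)--(ii) we fix the initial point $(0,x)$ and write $U^\gamma=u^\gamma(0,x)$. If $X^\circ$ solves \eqref{eq:sde} with $\gamma=0$ and $\xi=0$, then
\begin{equation}\label{eq:affine}
X_t=X_t^\circ+\gamma Y_t+\Phi_t\int_{[0,t]}\Phi_s^{-1}\,\ud\xi_s,\qquad Y_t=\Phi_t\int_0^t\Phi_s^{-1}\,\ud\tW_s .
\end{equation}
We have $\Theta=h+g'$ and $\cJ^\gamma_{0,x}(\xi,\tau)=g(0)+\E[R_\tau]$, where
\[
R_t=\int_0^t\Theta(s,X_s)\,\ud s+\int_{[0,t]}f(s)\,\ud\nu_s .
\]

A randomised stopping time is described by its \emph{survival process} $Z$. This is an adapted, right-continuous, non-increasing process with $Z_{0-}=1$ and $Z_T=0$. The stopper draws a private uniform variable and stops when $Z$ falls to its level. We denote the set of survival processes by $\cZ$. The payoff, net of $g(0)$, is
\[
J^\gamma(\xi,Z)=\E\int_{[0,T]}R_t\,\ud(1-Z_t)=\E\Big[\int_0^TZ_t\Theta(t,X_t)\,\ud t+\int_{[0,T]}Z_{t-}f(t)\,\ud\nu_t\Big].
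\]
Conditioning on the uniform variable gives $\sup_ZJ^\gamma(\xi,Z)=\sup_\tau\E[R_\tau]$.

A control is \emph{integrable} if $\E[\nu_T]<\infty$. It is \emph{optimal} if, in addition, $\sup_\tau\E[R_\tau]\le U^\gamma$. A survival process $Z$ is \emph{optimal} if $J^\gamma(\xi,Z)\ge U^\gamma$ for every integrable control $\xi$. Thus an optimal $Z$ secures the value without reacting to the control. Such a $Z$ exists by Lemma \ref{lem:strong}, so allowing all integrable controls does not change the value.

\begin{theorem}\label{thm:main}
Let Assumptions \ref{ass:gen} and \ref{ass:cvx} hold, and suppose that $v^0(0,x)>g(0)$. For each $\gamma\in[0,1]$ an optimal control exists. Choose any such control $\xi^\gamma$, and let $X^*$ be the resulting state for $\gamma=0$.
\begin{itemize}
\item[(i)] The set $\cZ_{\rm opt}$ of optimal survival processes for $\gamma=0$ is non-empty. The functional
\[
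Z\mapsto\E\int_0^TZ_t\,\langle\nabla h(t,X^*_t),Y_t\rangle\,\ud t
\]
has exactly one maximiser $Z^*$ on $\cZ_{\rm opt}$. Neither $Z^*$ nor the maximum $w$ depends on the choice of $\xi^0$.
\item[(ii)] For every bounded $\cF_T$-measurable $V$ and every $\varphi\in C([0,T])$,
\[
\lim_{\gamma\downarrow0}\E\big[V\varphi\big(\theta^\gamma(\xi^\gamma)\big)\big]=\E\Big[V\int_{[0,T]}\varphi(t)\,\ud(1-Z^*_t)\Big].
\]
\item[(iii)] We have $v^\gamma(0,x)=v^0(0,x)+\gamma w+o(\gamma)$. Moreover $w\ge0$, and $w=0$ if and only if $\cZ_{\rm opt}$ has one element.
\end{itemize}
\end{theorem}

The second result concerns the stopping rule for a given control, and does not use Assumption \ref{ass:cvx}. We charge the stopper a fee $\lambda\in\R$ per unit of time, as in the theory of Gittins indices \cite{We}. A subscript $\lambda$ indicates that $h$ has been replaced by $h-\lambda$.

\begin{theorem}\label{thm:regions}
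Let Assumption \ref{ass:gen} hold.
\begin{itemize}
\item[(i)] For each $R>0$ there is $C_R$ such that, for all $\gamma\in(0,1]$,
\[
\int_0^T\!\!\int_{B_R}|\Theta(t,y)|\,\big|\1_{\cS^\gamma}-\1_{\cS^0}\big|(t,y)\,\ud y\,\ud t\le C_R\,\gamma .
\]
\item[(ii)] Fix $x$ and $\xi\in\cA_0$. For all but countably many $\lambda\in(-1,1)$, we have $\theta^\gamma_\lambda(\xi)\to\theta^0_\lambda(\xi)$ in probability as $\gamma\downarrow0$.
\end{itemize}
\end{theorem}

Example \ref{ex:sign} shows that exceptional values of $\lambda$ do occur.

\section{Duality and the equilibria of the perturbed games}\label{sec:dual}

This section uses Assumption \ref{ass:gen} and Assumption \ref{ass:cvx}(i)--(ii) only.

\subsection{The dual problem}
Let $L$ be a Lipschitz constant of $\Theta$ in space. Denote by $\cK$ the set of pairs $k=(Z,\eta)$, where $Z\in\cZ$ and $\eta$ is progressively measurable and $\R^d$-valued with $|\eta|\le LZ$. An a.e.\ limit of survival processes agrees a.e.\ with a survival process. Hence $\cK$ is convex, bounded and closed in $L^2$, and therefore weakly compact.

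The \emph{adjoint process} of $k$ is the continuous version of
\begin{equation}\label{eq:adj}
p_t=(\Phi_t^{-1})^\top\E\Big[\int_t^T\Phi_s^\top\eta_s\,\ud s\,\Big|\,\cF_t\Big].
\end{equation}
The conditional moments of $\Phi_s\Phi_t^{-1}$ given $\cF_t$ are bounded. So $p$ is bounded, and $\eta\mapsto p$ is a bounded linear map on $L^2$. We call $k$ \emph{feasible} if
\begin{equation}\label{eq:feas}
|p_t|\le f(t)Z_t\quad\text{a.e.}
\end{equation}
By right-continuity, \eqref{eq:feas} then holds for all $t$, almost surely. The feasible pairs form a convex, weakly compact set. Define
\[
H(t,z,\eta)=\sup_{y\in\R^d}\big\{\langle\eta,y\rangle-z\Theta(t,y)\big\},\qquad z\ge0 .
\]
This function is lower semicontinuous and sublinear in $(z,\eta)$, and $H\ge-z\Theta(t,0)$. The dual functional is $\cD^\gamma=\cD^0+\gamma\Lambda$, where
\[
\cD^0(k)=\E\int_0^T\big(\langle\eta_t,X^\circ_t\rangle-H(t,Z_t,\eta_t)\big)\,\ud t,\qquad
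\Lambda(k)=\E\int_0^T\langle\eta_t,Y_t\rangle\,\ud t .
\]
The functional $\Lambda$ is linear and weakly continuous. The functional $\cD^0$ takes values in $[-\infty,\infty)$ and is concave. It is upper semicontinuous by Fatou's lemma, and hence weakly upper semicontinuous.

\begin{lemma}\label{lem:weak}
For every integrable control and every $k=(Z,\eta)\in\cK$,
\begin{equation}\label{eq:gap}
\begin{aligned}
J^\gamma(\xi,Z)-\cD^\gamma(k)={}&\E\int_0^T\big(Z_t\Theta(t,X_t)+H(t,Z_t,\eta_t)-\langle\eta_t,X_t\rangle\big)\,\ud t\\
&+\E\int_{[0,T]}\big(f(t)Z_{t-}+\langle p_t,n_t\rangle\big)\,\ud\nu_t .
\end{aligned}
\end{equation}
If $k$ is feasible, both integrands are non-negative.
\end{lemma}

\begin{proof}
By \eqref{eq:affine}, Fubini's theorem and optional projection,
\[
\E\int_0^T\langle\eta_t,X_t\rangle\,\ud t=\E\int_0^T\langle\eta_t,X^\circ_t+\gamma Y_t\rangle\,\ud t+\E\int_{[0,T]}\langle p_t,n_t\rangle\,\ud\nu_t .
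\]
The interchange is allowed because $\E\int_{[0,T]}\int_t^T|\Phi_s\Phi_t^{-1}|\,\ud s\,\ud\nu_t\le C\E[\nu_T]$. This gives \eqref{eq:gap}. The signs follow from the definition of $H$ and from \eqref{eq:feas}.
\end{proof}

\begin{lemma}\label{lem:strong}
For $\gamma\in[0,1]$, the maximum of $\cD^\gamma$ over the feasible pairs is attained and equals $U^\gamma$. A survival process is optimal if and only if it is the first component of a maximiser.
\end{lemma}

\begin{proof}
Lemma \ref{lem:weak} shows that $\cD^\gamma\le U^\gamma$ on feasible pairs, and that equality makes $Z$ optimal. Let $\cZ'$ be either $\cZ$ or a singleton consisting of an optimal survival process. It remains to find a feasible $k$ with first component in $\cZ'$ and $\cD^\gamma(k)\ge U^\gamma$.

Let $\cK'=\{(Z,\eta)\in\cK:Z\in\cZ'\}$. For a bounded progressively measurable $\alpha$, set
\[
F(k,\alpha)=\cD^\gamma(k)+\E\int_0^T\big(f(t)Z_t|\alpha_t|+\langle p_t,\alpha_t\rangle\big)\,\ud t .
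\]
This is concave and weakly upper semicontinuous in $k$, and convex in $\alpha$. Take $\xi=\int_0^\cdot\alpha_t\,\ud t$. For $\eta_t=Z_t\nabla\Theta(t,X_t)$ the first integrand in \eqref{eq:gap} vanishes, so $F(k,\alpha)=J^\gamma(\xi,Z)$. Hence $\sup_{\cK'}F(\cdot,\alpha)\ge U^\gamma$.

Given $\alpha^1,\dots,\alpha^m$, separation of convex sets in $\R^m$ yields a probability vector $\mu$ such that
\[
\sup_k\min_iF(k,\alpha^i)=\sup_k\sum_i\mu_iF(k,\alpha^i)\ge\sup_kF\Big(k,\sum_i\mu_i\alpha^i\Big)\ge U^\gamma .
\]
Here $k$ ranges over the elements of $\cK'$ with $\cD^\gamma(k)$ finite. Thus the weakly compact sets $\{k\in\cK':F(k,\alpha)\ge U^\gamma-\eps\}$, indexed by $\alpha$ and $\eps>0$, have the finite intersection property. Let $k$ belong to all of them. Taking $\alpha=0$ gives $\cD^\gamma(k)\ge U^\gamma$. Taking $\alpha=-Np\1_{\{|p|>fZ\}}$ and letting $N\to\infty$ gives \eqref{eq:feas}.
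\end{proof}

We denote by $\cK^\gamma$ the set of feasible maximisers of $\cD^\gamma$.

\begin{lemma}\label{lem:exist}
For each $\gamma\in[0,1]$ there is an optimal control. If $\xi$ is optimal, with state $X$, and $(Z,\eta)\in\cK^\gamma$, then $J^\gamma(\xi,Z)=U^\gamma$ and both integrals in \eqref{eq:gap} vanish. In particular,
\begin{equation}\label{eq:slack}
\eta_t=Z_t\nabla\Theta(t,X_t)\quad\text{a.e.},\qquad f(t)Z_{t-}+\langle p_t,n_t\rangle=0\quad\ud\nu\text{-a.e., almost surely.}
\end{equation}
\end{lemma}

\begin{proof}
Take a minimising sequence $(\xi^j)$. Since $\Theta$ is bounded from below and $f\ge f(T)>0$, the choice $\tau=T$ gives $\sup_j\E[\nu_T^j]<\infty$. We use Koml\'os' theorem in the form of \cite[Lem.\ 3.5]{Ka}: an $L^1$-bounded sequence of adapted increasing processes has a subsequence whose Ces\`aro means converge almost surely, weakly as measures on $[0,T]$, to an adapted increasing process. Apply it simultaneously to $\nu^j$ and to the positive and negative variations of the coordinates of $\xi^j$. We obtain an integrable control $\xi$ whose variation measure is dominated by the limit of the means of $\ud\nu^j$.

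By convexity the Ces\`aro means form a minimising sequence; let $R^j$ be their payoff processes. By \eqref{eq:affine}, their states converge to that of $\xi$ outside a random countable set of times. Hence $R_t\le\liminf_jR^j_t$ outside such a set, and also at $t=T$. Given a stopping time $\tau$, the inequality holds almost surely at $(\tau+\delta)\wedge T$ for almost every $\delta>0$. Fatou's lemma, applied as $j\to\infty$ and then as $\delta\downarrow0$, gives $\E[R_\tau]\le U^\gamma$.

For the second claim, $U^\gamma=\cD^\gamma(Z,\eta)\le J^\gamma(\xi,Z)\le U^\gamma$. So both integrals in \eqref{eq:gap} vanish. The first then says that $X_t$ maximises $y\mapsto\langle\eta_t,y\rangle-Z_t\Theta(t,y)$.
\end{proof}

\subsection{The perturbed games have pure equilibria}
For $\gamma>0$, the time produced by the feedback rule \eqref{eq:theta} along an optimal control secures the value against every control. This is a consequence of smooth fit.

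\begin{proposition}\label{prop:pure}
Let $\gamma\in(0,1]$, let $\xi$ be optimal and put $\theta=\theta^\gamma(\xi)$. Then $\1_{\{t<\theta\}}$ is the first component of an element of $\cK^\gamma$.
\end{proposition}

\begin{proof}
If $U^\gamma=0$, then $\theta=0$ and $(0,0)\in\cK^\gamma$. Assume $U^\gamma>0$, write $u=u^\gamma$ and take any $(Z,\eta)\in\cK^\gamma$. Consider the right-continuous versions of
\begin{align*}
V_t&=\operatorname*{ess\,sup}_{t\le\tau\le T}\E[R_\tau-R_t\,|\,\cF_t],\\
G_t&=\E\Big[\int_t^TZ_s\Theta(s,X_s)\,\ud s+\int_{(t,T]}Z_{s-}f(s)\,\ud\nu_s\,\Big|\,\cF_t\Big].
\end{align*}

\emph{Step 1: $Z$ only stops in $\cS^\gamma$.} Freeze the Brownian paths up to time $t$. The continuation of $\xi$ is then an integrable control for the game started at $(t,X_t)$. So $V_t\ge u(t,X_t)\ge0$, and by right-continuity this holds for all $t$ simultaneously. The process $R+V$ is the Snell envelope of $R$, and $Z$ maximises $J^\gamma(\xi,\cdot)$. Therefore
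\[
\E\int_{[0,T]}R_t\,\ud(1-Z_t)=R_0+V_0\ge\E\int_{[0,T]}(R_t+V_t)\,\ud(1-Z_t).
\]
It follows that $\ud Z$ is carried by $\{t:u(t,X_t)=0\}$. In particular, $Z=1$ on $[0,\theta)$.

\emph{Step 2: the adjoint is a gradient.} Fix $t$. On any event in $\cF_t$, the stopper may replace $Z_s$ for $s\ge t$ by $Z_t\1_{\{s<\tau\}}$, where $\tau\ge t$. This cannot improve her payoff against $\xi$. Hence
\[
G_t\ge Z_tV_t\ge Z_tu(t,X_t).
\]
Let $X^{t,y}$ be the uncontrolled perturbed process started from $y$ at time $t$, and set
\[
\ell_t(y)=\E\Big[\int_t^T\big(\langle\eta_s,X^{t,y}_s\rangle-H(s,Z_s,\eta_s)\big)\,\ud s\,\Big|\,\cF_t\Big].
\]
This function is affine in $y$, with gradient $p_t$. Given $\cF_t$, on $\{Z_t>0\}$ the pair $(Z_s,\eta_s)/Z_t$, $s\ge t$, is feasible for the game started at $(t,y)$. Lemma \ref{lem:weak} for that game gives $\ell_t(y)\le Z_tu(t,y)$ for all $y$. On $\{Z_t=0\}$ both sides are zero. Since both integrands in \eqref{eq:gap} vanish, the computation in that lemma also gives $\ell_t(X_t)=G_t$. Thus $\ell_t$ touches $Z_tu(t,\cdot)$ from below at $X_t$. By Theorem \ref{thm:bdi},
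\begin{equation}\label{eq:grad}
G_t=Z_tu(t,X_t),\qquad p_t=Z_t\nabla u(t,X_t).
\end{equation}
By right-continuity these identities hold for all $t$, almost surely.

\emph{Step 3: stopping at $\theta$.} Since $u\ge0$, we have $\nabla u=0$ on $\cS^\gamma$. Suppose that $u(\theta,X_\theta)>0$. Then $(\theta,X_{\theta-})\in\cS^\gamma$, so $\theta>0$ and $\nu$ jumps at $\theta$. By continuity of $p$ and \eqref{eq:grad} we get $p_\theta=0$, while $Z_{\theta-}=1$. This contradicts \eqref{eq:slack}. Hence $u(\theta,X_\theta)=0$ almost surely, and \eqref{eq:grad} gives $G_\theta=0$ and $p_\theta=0$.

Let $k'=(\1_{\{t<\theta\}},\eta_t\1_{\{t<\theta\}})$. Because $p_\theta=0$, its adjoint is $p_t\1_{\{t<\theta\}}$, so $k'$ is feasible. Both integrals in \eqref{eq:gap} still vanish for $(\xi,k')$. Therefore
\[
\cD^\gamma(k')=\E[R_\theta]=J^\gamma(\xi,Z)-\E[G_\theta]=U^\gamma .\qedhere
\]
\end{proof}

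\section{Convergence of the perturbed games}\label{sec:conv}

\subsection{The first-order expansion}
Define
\[
w=\max_{k\in\cK^0}\Lambda(k),\qquad\cK^*=\{k\in\cK^0:\Lambda(k)=w\}.
\]
The maximum is attained because $\cK^0$ is weakly compact. The next lemma holds under the assumptions of Section \ref{sec:dual}.

\begin{lemma}\label{lem:exp}
We have $U^\gamma=U^0+\gamma w+o(\gamma)$. If $k^\gamma\in\cK^\gamma$, then every weak limit point of $k^\gamma$ as $\gamma\downarrow0$ belongs to $\cK^*$.
\end{lemma}

\begin{proof}
By Lemma \ref{lem:strong},
\begin{equation}\label{eq:env}
U^0+\gamma w\le U^\gamma=\cD^0(k^\gamma)+\gamma\Lambda(k^\gamma)\le U^0+\gamma\Lambda(k^\gamma).
\end{equation}
Since $\Lambda$ is bounded on $\cK$, we get $\cD^0(k^\gamma)\to U^0$. Upper semicontinuity shows that each limit point $k$ lies in $\cK^0$. By \eqref{eq:env}, $\Lambda(k)\ge w$, so $k\in\cK^*$. Compactness now gives $\Lambda(k^\gamma)\to w$, and the expansion follows from \eqref{eq:env}.
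\end{proof}

\subsection{Uniqueness of the limit}
The next proposition is the main step. It does not use monotonicity.

\begin{proposition}\label{prop:rot}
Let $k^i=(Z^i,\eta^i)\in\cK^*$ have adjoints $p^i$, for $i=0,1$. Then $Z^0p^1=Z^1p^0$ a.e.
\end{proposition}

\begin{proof}
Put $\Delta=Z^0p^1-Z^1p^0$, a bounded process. Enlarge the space by a $d$-dimensional Brownian motion $W'$ independent of $\cF_T$. Let $\F'=(\cF'_t)$ be the augmented filtration of $(W,\tW,W')$. The adjoints $p^i$ are unchanged, and Lemma \ref{lem:weak} holds in $\F'$ with the same proof.

\emph{Step 1: mixing the two pairs.} Define
\[
\beta^0_t=1-\int_0^{t\wedge\rho}Z^1_s\langle\Delta_s,\ud W'_s\rangle,\qquad
\beta^1_t=1+\int_0^{t\wedge\rho}Z^0_s\langle\Delta_s,\ud W'_s\rangle ,
\]
where $\rho$ is the first time one of the two integrals has modulus $1$, or $T$ if this does not happen. The $\beta^i$ take values in $[0,2]$, and they are martingales in the filtration $(\cF'_t\vee\cF_T)$. In particular, $\E[\beta^i_t\,|\,\cF_T]=1$. Set
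\[
k=(Z,\eta)=\tfrac12\big(\beta^0k^0+\beta^1k^1\big).
\]
The weights satisfy $Z^0\ud\beta^0+Z^1\ud\beta^1=0$. Integration by parts therefore gives
\[
\ud Z=\tfrac12\big(\beta^0\,\ud Z^0+\beta^1\,\ud Z^1\big)\le0 .
\]
So $Z$ is a survival process in $\F'$, and $|\eta|\le LZ$. Conditioning first on $\cF'_t\vee\cF_T$ in \eqref{eq:adj} shows that the adjoint of $k$ is $\frac12(\beta^0p^0+\beta^1p^1)$. Hence $k$ is feasible. Sublinearity of $H$ and $\E[\beta^i_t\,|\,\cF_T]=1$ give
\begin{equation}\label{eq:mix}
\cD^0(k)\ge U^0,\qquad\Lambda(k)=w .
\end{equation}

\emph{Step 2: correlation with the new noise.} Put $M_t=\int_0^t\Phi_s^{-1}\ud W'_s$ and $Y'_t=\Phi_tM_t$. By the It\^o isometry,
\[
\E[\beta^1_tM_t\,|\,\cF_T]=\E\Big[\int_0^{t\wedge\rho}Z^0_s\Phi_s^{-1}\Delta_s\,\ud s\,\Big|\,\cF_T\Big].
\]
Fubini's theorem and \eqref{eq:adj} then yield
\[
\E\int_0^T\beta^1_t\langle\eta^1_t,Y'_t\rangle\,\ud t
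=\E\int_0^\rho Z^0_s\Big\langle\int_s^T\Phi_t^\top\eta^1_t\,\ud t,\Phi_s^{-1}\Delta_s\Big\rangle\ud s
=\E\int_0^\rho Z^0_s\langle p^1_s,\Delta_s\rangle\,\ud s .
\]
The corresponding term for $k^0$ is $-\E\int_0^\rho Z^1_s\langle p^0_s,\Delta_s\rangle\,\ud s$. Thus
\begin{equation}\label{eq:gain}
c:=\E\int_0^T\langle\eta_t,Y'_t\rangle\,\ud t=\frac12\,\E\int_0^\rho|\Delta_s|^2\,\ud s .
\end{equation}

\emph{Step 3: rotation.} Fix $\phi\in(0,\pi/2)$ and set
\[
\overline W=\cos\phi\,\tW+\sin\phi\,W',\qquad W^\perp=-\sin\phi\,\tW+\cos\phi\,W' .
\]
Then $W,\overline W,W^\perp$ are independent Brownian motions that generate $\F'$. Consider the game perturbed by $\gamma\overline W$, and denote its payoff by $\overline J{}^\gamma$. The pair $(W,\overline W)$ has the law of $(W,\tW)$. So there is an integrable control $\xi$, adapted to $(W,\overline W)$, whose payoff is at most $U^\gamma$ against every survival process adapted to $(W,\overline W)$. Integrating $Z$ over the paths of $W^\perp$ produces such a process and leaves the payoff unchanged. Hence $\overline J{}^\gamma(\xi,Z)\le U^\gamma$.

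In this game $Y$ is replaced by $\cos\phi\,Y+\sin\phi\,Y'$. Lemma \ref{lem:weak}, \eqref{eq:mix} and \eqref{eq:gain} give
\[
U^\gamma\ge\overline J{}^\gamma(\xi,Z)\ge U^0+\gamma\,(w\cos\phi+c\sin\phi).
\]
By Lemma \ref{lem:exp}, $c\sin\phi\le w(1-\cos\phi)$. Letting $\phi\downarrow0$ gives $c=0$. So $\Delta=0$ a.e.\ on $[0,\rho]$. The weights $\beta^i$ are then constant, which forces $\rho=T$.
\end{proof}

\begin{proposition}\label{prop:unique}
Under the hypotheses of Theorem \ref{thm:main}, the set $\cK^*$ has one element.
\end{proposition}

\begin{proof}
First, every $k=(Z,\eta)\in\cK^0$ has $Z_0=1$. Indeed, $Z_0$ is a constant, and it is positive because $U^0>0$. The pair $k/Z_0$ is feasible with $\cD^0(k/Z_0)=U^0/Z_0$, and this cannot exceed $U^0$.

Let $k^0,k^1\in\cK^*$. By \eqref{eq:slack}, $\eta^i_t=Z^i_t\nabla h(t,X^*_t)$, so it suffices to show that $Z^0=Z^1$. Put $m_t=\langle\nabla h(t,X^*_t),\Phi_te\rangle>0$ and
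\[
\pi^i_t=\langle p^i_t,\Phi_te\rangle=\E\Big[\int_t^TZ^i_sm_s\,\ud s\,\Big|\,\cF_t\Big].
\]
The process $N^i=\pi^i+\int_0^\cdot Z^i_sm_s\,\ud s$ is a continuous martingale. Since $Z^i$ is right-continuous and non-increasing, at every stopping time $\tau\le T$ we have, almost surely,
\begin{equation}\label{eq:zero}
\pi^i_\tau=0\quad\Longleftrightarrow\quad Z^i_\tau=0 .
\end{equation}
Let $\zeta=\inf\{t:Z^0_tZ^1_t=0\}\in(0,T]$. Applying \eqref{eq:zero} at the first zero of $\pi^i$ shows that $\pi^i>0$ on $[0,\zeta)$. Proposition \ref{prop:rot} and right-continuity give
\[
r_t:=\frac{Z^1_t}{Z^0_t}=\frac{\pi^1_t}{\pi^0_t},\qquad 0\le t<\zeta .
\]
The first quotient has locally finite variation and the second is continuous. Differentiating $\pi^1=r\pi^0$ and using $Z^1=rZ^0$, we obtain
\[
\pi^0\,\ud r=\ud N^1-r\,\ud N^0\qquad\text{on }[0,\zeta).
\]
A continuous local martingale of finite variation is constant. Hence $r=r_0=1$ on $[0,\zeta)$. By continuity, $\pi^0_\zeta=\pi^1_\zeta$. One of $Z^0_\zeta,Z^1_\zeta$ is zero, so both are zero by \eqref{eq:zero}.
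\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:main}]
Optimal controls exist by Lemma \ref{lem:exist}. By Lemma \ref{lem:strong} and \eqref{eq:slack}, the map $Z\mapsto(Z,Z\nabla h(\cdot,X^*))$ is a bijection from $\cZ_{\rm opt}$ onto $\cK^0$. It carries the functional in (i) to $\Lambda$. The definitions of $\cK^*$ and $w$ do not involve $\xi^0$, so (i) follows from Proposition \ref{prop:unique}.

Write $\theta^\gamma=\theta^\gamma(\xi^\gamma)$. Proposition \ref{prop:pure}, Lemma \ref{lem:exp} and Proposition \ref{prop:unique} show that $\1_{\{t<\theta^\gamma\}}\to Z^*$ weakly in $L^2$. For $\varphi\in C^1$, claim (ii) follows from
\[
\varphi(\theta^\gamma)=\varphi(0)+\int_0^T\varphi'(t)\1_{\{t<\theta^\gamma\}}\,\ud t .
\]
Uniform approximation extends it to continuous $\varphi$.

The expansion in (iii) is Lemma \ref{lem:exp}. The symmetry $\tW\mapsto-\tW$ preserves $\cK^0$ and changes the sign of $\Lambda$. Thus $w\ge0$, and $w=0$ if $\cK^0$ has one element. Conversely, if $w=0$, the symmetry shows that $\Lambda$ vanishes on $\cK^0$. Then $\cK^0=\cK^*$, which has one element.
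\end{proof}

\subsection{Two examples}
In both examples $d=1$ and $\sigma=0$. Let $\vartheta$ be smooth, convex and bounded from below, with $\vartheta'>0$ and $\vartheta(y)=y$ for $y\ge-2$. We specify $\Theta$ and take $g(t)=K(T-t)$ and $h=\Theta+K$, with $K$ large. Assumptions \ref{ass:gen} and \ref{ass:cvx} then hold.

\begin{example}[An exponential clock]\label{ex:slide}
Let $T=2$, $b\equiv2$, $f\equiv1$ and $\Theta(t,y)=\vartheta(y)$. Define
\[
\bar x(t)=\mathrm e^{t-1}-2\quad(0\le t\le1),\qquad\bar x(t)=2t-3\quad(1\le t\le2).
\]
From $x\ge\bar x(0)$, let the controller jump to $\bar x(0)$, push down at rate $-\bar x(t)$ on $[0,1]$, and do nothing afterwards. The state is $\bar x$. With $c=x-\bar x(0)$, we have $R_t=c$ on $[0,1]$ and $R_t=c+(t-1)(t-2)$ on $[1,2]$. Hence $U^0\le c$.

Take $Z_t=\eta_t=\mathrm e^{-(t\wedge1)}$ for $t<2$. Then $p_t=Z_t$ on $[0,1]$ and $p_t=(2-t)Z_t$ on $[1,2)$. The pair is feasible, both integrals in \eqref{eq:gap} vanish, and $J^0(\xi,Z)=c$. So $U^0=c$ and both strategies are optimal. The case $c=0$ shows that $(0,\bar x(0))\in\cS^0$. Thus the rule \eqref{eq:theta} stops at time zero.

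Now let $c>0$, and take any $(Z,\eta)\in\cK^0$. By \eqref{eq:slack}, $\eta=Z$, and $p=Z$ on $[0,1)$. The continuous martingale $p+\int_0^\cdot Z_s\,\ud s$ then has finite variation on $[0,1)$, so it is constant. Since $Z_0=1$, this gives $Z_t=\mathrm e^{-t}$ there. No stopping occurs on $(1,2)$, where $R<c$. Hence $Z_1=p_1=\mathrm e^{-1}$. Thus $\cZ_{\rm opt}$ has one element and $w=0$. By Theorem \ref{thm:main}, for every $x>\mathrm e^{-1}-2$ the law of $\theta^\gamma(\xi^\gamma)$ converges to
\[
\mathrm e^{-t}\1_{[0,1]}(t)\,\ud t+\mathrm e^{-1}\delta_2(\ud t).
\]
Moreover, $\theta^\gamma(\xi^\gamma)$ is asymptotically independent of $\cF_T$. In particular, it does not converge in probability along any sequence $\gamma\to0$.
\end{example}

\begin{example}[A limit that depends on the removed noise]\label{ex:sign}
Let $T=3\pi$, $b\equiv0$, $f\equiv3\pi$, $x=0$ and $\Theta(t,y)=\vartheta(y)+\cos t$. A control lowers $\int_0^\tau\Theta\,\ud t$ by at most $T\nu_\tau$, so $\xi=0$ is optimal for every $\gamma$. For $\gamma=0$ we have $R_t=\sin t$, $U^0=1$ and $\theta^0(0)=\pi/2$. Every pair $(Z,Z)$ is feasible. Therefore $\cZ_{\rm opt}$ consists of all survival processes that stop only at $\pi/2$ and $5\pi/2$.

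On this set the functional in Theorem \ref{thm:main}(i) equals $2\pi\,\E[Z_{\pi/2}\tW_{\pi/2}]$. It is maximised by $Z_{\pi/2}=\1_{\{\tW_{\pi/2}>0\}}$, and so $U^\gamma=1+\pi\gamma+o(\gamma)$. Weak convergence of indicators to an indicator is strong. Hence
\[
\theta^\gamma(0)\longrightarrow\frac\pi2+2\pi\,\1_{\{\tW_{\pi/2}>0\}}\qquad\text{in probability.}
\]
So $\theta^\gamma(\xi)$ need not converge to $\theta^0(\xi)$, even for a control that is independent of $\gamma$.
\end{example}

\section{Convergence of the stopping regions without convexity}\label{sec:regions}

Only Assumption \ref{ass:gen} is in force in this section. Theorem \ref{thm:bdi} applies to $v^\gamma_\lambda$, with $h-\lambda$ in place of $h$. For $\lambda\le0$ this is immediate. For $\lambda>0$, the payoff differs by $\lambda(T-t)$ from that of the game with non-negative data $g+\lambda(T-\cdot)$ and $h$.

By It\^o's formula,
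\begin{equation}\label{eq:reduced}
u^\gamma_\lambda(t,x)=\inf_{\xi\in\cA_t}\sup_{\tau\in\cT_t}\E\Big[\int_0^\tau\big(\Theta^\gamma(t+s,X_s)-\lambda\big)\,\ud s+K_\tau\Big],
\end{equation}
where
\[
K_\tau=\int_{[0,\tau]}\Big(f(t+s)+\int_0^1\big\langle\nabla g\big(t+s,X_{s-}+a(X_s-X_{s-})\big),n_s\big\rangle\,\ud a\Big)\ud\nu_s\ \ge\ \kappa\,\nu_\tau .
\]
For $\lambda<\lambda'$ we have $0\le u^\gamma_\lambda-u^\gamma_{\lambda'}\le(\lambda'-\lambda)T$ and $\cS^\gamma_\lambda\subset\cS^\gamma_{\lambda'}$.

\subsection{Compensating the noise with a fee}

\begin{lemma}\label{lem:tube}
There is $C_0\ge1$ with the following property. Let $|\lambda|\le2$, $\gamma,\gamma'\in[0,1]$ and $\delta\ge|x-x'|+\gamma+\gamma'$, with $\delta>0$. Then
\[
u^{\gamma'}_{\lambda+C_0\delta}(t,x')\le(1+C_0\delta)\,u^\gamma_\lambda(t,x).
\]
In particular, $(t,x)\in\cS^\gamma_\lambda$ implies $(t,x')\in\cS^{\gamma'}_{\lambda+C_0\delta}$.
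\end{lemma}

\begin{proof}
Take $\xi\in\cA_t$, and let $X$ be its state for the parameters $(x,\gamma)$. Let $D_0=x'-x$, and let $D$ solve
\[
\ud D=\big(b(X+D)-b(X)\big)\ud s+\big(\sigma(X+D)-\sigma(X)\big)\ud W+(\gamma'-\gamma)\,\ud\tW-\frac D{|D|}\,\ud l ,
\]
with normal reflection in the closed ball of radius $2\delta$ and boundary process $l$. The coefficients are Lipschitz in $D$, so the Picard iteration of \cite{Ta} gives a continuous solution. The function $\psi(y)=((|y|-\delta)^+)^3/(3\delta^2)$ vanishes at $D_0$ and has outer normal derivative $1$ on the sphere. In the ball, $|\nabla\psi|\le1$ and $|D^2\psi|\le C/\delta$, while the coefficients of $D$ are bounded by $C\delta$. It\^o's formula for $\psi(D)$ gives $\E[l_{T-t}^2]<\infty$ and
\[
\E[l_\tau]\le C\delta\,\E[\tau],\qquad\tau\in\cT_t .
\]

The process $X'=X+D$ is the state, for the parameters $(x',\gamma')$, of the control $\xi-\int D|D|^{-1}\ud l\in\cA_t$. We have $|\Theta^{\gamma'}(\cdot,X')-\Theta^\gamma(\cdot,X)|\le C\delta$. Since $D^2g$ is bounded and $K\ge\kappa\nu$, the new cost satisfies $K'\le(1+C_1\delta)K+2f(0)\,l$. Finally, $\Theta^\gamma-\lambda\ge-C$ implies
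\[
\Theta^\gamma-\lambda\le(1+C_1\delta)(\Theta^\gamma-\lambda)+C\delta .
\]
Combining these bounds, for every $\tau\in\cT_t$,
\begin{align*}
&\E\Big[\int_0^\tau\big(\Theta^{\gamma'}(t+s,X'_s)-\lambda\big)\ud s+K'_\tau\Big]\\
&\qquad\le(1+C_1\delta)\,\E\Big[\int_0^\tau\big(\Theta^{\gamma}(t+s,X_s)-\lambda\big)\ud s+K_\tau\Big]+C_2\delta\,\E[\tau].
\end{align*}
The claim follows from \eqref{eq:reduced}, with $C_0=\max\{1,C_1,C_2\}$.
\end{proof}

\subsection{Separation of the two players' regions}
For $\gamma>0$, the action region is $\cM^\gamma_\lambda=\{|\nabla v^\gamma_\lambda|=f\}$. It is closed, and it is disjoint from $\cS^\gamma_\lambda$, where $\nabla v^\gamma_\lambda=\nabla g$. We have no lower bound on the distance between the two sets that is uniform in $\gamma$. The next lemma bounds the travel time instead. Let $X$ be the uncontrolled process started at $x$, and put
\[
\omega(t,x)=\E\big[\inf\{s\ge0:(t+s,X_s)\in\cS^\gamma_\lambda\}\big].
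\]

\begin{lemma}\label{lem:sep}
There is $c_*>0$, independent of $\gamma\in(0,1]$ and $\lambda$, such that $\omega\ge c_*$ on $\cM^\gamma_\lambda$.
\end{lemma}

\begin{proof}
We drop $\gamma$ and $\lambda$ from the notation. Put $m=f-\kappa\ge0$. For $\eps>0$, define
\[
q(t,x)=\sup_{y\in\R^d}\Big(\frac{v(t,x)-v(t,y)}{\eps+|x-y|}-m(t)\Big)^+ .
\]
Since $v\ge g$ and $|\nabla g|\le m$, the expression in brackets is at most $u(t,x)/(\eps+|x-y|)$. Hence $q$ is continuous, it vanishes on $\cS$, and the supremum is attained where $q>0$. As $|\nabla v|\le f$, it follows that $q<\kappa$. On $\cM$ we have $q\to\kappa$ as $\eps\downarrow0$. It therefore suffices to prove $q^2\le C_*\omega$, with $C_*$ independent of $\eps,\gamma,\lambda$.

By interior parabolic regularity, $\omega$ is of class $C^{1,2}$ outside $\cS$, with $\cG\omega=-1$ there. Let $\Psi=\mathrm e^{N(T-t)}(1+|x|^2)$, with $N$ so large that $\cG\Psi\le0$. Suppose that $q^2>C_*\omega$ somewhere. For small $\delta>0$, the function $q^2-C_*\omega-\delta\Psi$ then attains a positive maximum $a$ at a point $(t,x)$. At that point $q>0$, so $(t,x)\notin\cS$ and $t<T$. The function $\varphi=(C_*\omega+\delta\Psi+a)^{1/2}$ satisfies $\varphi\ge q$, with equality at $(t,x)$, and
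\begin{equation}\label{eq:contra}
\cG(\varphi^2)(t,x)\le-C_* .
\end{equation}

Let $y$ attain the supremum defining $q(t,x)$; then $y\ne x$. With $\psi=m+\varphi$, we have
\begin{equation}\label{eq:touch}
v(s,x')-v(s,y')\le\psi(s,x')\,(\eps+|x'-y'|)
\end{equation}
for all $(s,x',y')$, with equality at $(t,x,y)$. Differentiating in $y'$ gives $|\nabla v(t,y)|=\psi(t,x)<f(t)$. So the first inequality of Theorem \ref{thm:bdi} holds near $(t,x)$, and the second holds near $(t,y)$.

Run uncontrolled processes $X,X'$ from $x,y$ with the same noises, until $(t+s,X_s,X'_s)$ leaves a small neighbourhood of $(t,x,y)$. By the It\^o--Krylov formula \cite[Sec.\ 2.10]{Kr},
\[
v(t+s,X_s)-v(t+s,X'_s)+\int_0^s\big(h(t+r,X_r)-h(t+r,X'_r)\big)\,\ud r
\]
is a submartingale. By \eqref{eq:touch}, the drift of $\psi(t+s,X_s)(\eps+|X_s-X'_s|)$ at $s=0$ is therefore at least $-C|x-y|$. The noise $\tW$ cancels in $X-X'$, and $b,\sigma$ are Lipschitz. So It\^o's formula bounds this drift from above by
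\[
(\eps+|x-y|)\,\cG\psi+C|x-y|\big(\psi+|\sigma^\top\nabla\psi|\big).
\]
Since $\psi(t,x)\le f(0)$ and $m'$ is bounded, we obtain $\cG\varphi\ge-C(1+|\sigma^\top\nabla\varphi|)$ at $(t,x)$. As $\varphi(t,x)<\kappa$,
\[
\cG(\varphi^2)\ge2\varphi\,\cG\varphi+|\sigma^\top\nabla\varphi|^2\ge-2C\kappa-C^2\kappa^2
\]
at that point. Here $C$ does not depend on $\eps,\gamma,\lambda$ or $C_*$. This contradicts \eqref{eq:contra} if $C_*>2C\kappa+C^2\kappa^2$.
\end{proof}

\begin{lemma}\label{lem:occ}
Let $\gamma\in(0,1]$ and $\lambda<\lambda'$, and put $F=|\lambda'-\Theta^\gamma|\,\1_{\cS^\gamma_{\lambda'}\setminus\cS^\gamma_\lambda}$. Then
\[
\int_0^T\!\!\int_{B_R}F(t,y)\,\ud y\,\ud t\le C_R(\lambda'-\lambda),
\]
with $C_R$ independent of $\gamma,\lambda,\lambda'$.
\end{lemma}

\begin{proof}
Put $\eps=\lambda'-\lambda$ and $\varpi=u^\gamma_\lambda-u^\gamma_{\lambda'}\in[0,\eps T]$. The derivatives of a Sobolev function vanish a.e.\ on its zero set. Theorem \ref{thm:bdi} therefore gives $\Theta^\gamma\le\lambda'$ a.e.\ on $\cS^\gamma_{\lambda'}$ and, a.e.\ outside $\cM^\gamma_{\lambda'}$,
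\[
\cG^\gamma u^\gamma_{\lambda'}=(\lambda'-\Theta^\gamma)\1_{\{u^\gamma_{\lambda'}>0\}},\qquad
\cG^\gamma u^\gamma_{\lambda}\ge(\lambda-\Theta^\gamma)\1_{\{u^\gamma_{\lambda}>0\}} .
\]
Hence $\cG^\gamma\varpi\ge F-\eps$ a.e.\ outside $\cM^\gamma_{\lambda'}$.

Start the uncontrolled process at any $(t,x)$. Let $\alpha_1\le\beta_1\le\alpha_2\le\dots$ be its successive entry times to $\cS^\gamma_{\lambda'}$ and $\cM^\gamma_{\lambda'}$ in turn, capped at $T-t$. Lemma \ref{lem:sep} and the strong Markov property give $\E[\alpha_{j+1}-\beta_j]\ge c_*\P(\beta_j<T-t)$. Consequently,
\[
\sum_j\P(\beta_j<T-t)\le T/c_* .
\]
Since $\varpi(T,\cdot)=0$, the It\^o--Krylov formula and localisation yield
\[
\E\int_{\alpha_j}^{\beta_j}F(t+s,X_s)\,\ud s\le\eps T\,\P(\beta_j<T-t)+\eps\,\E[\beta_j-\alpha_j].
\]
Outside these intervals $F(t+s,X_s)=0$. Summing over $j$, we get
\begin{equation}\label{eq:pot}
\E\int_0^{T-t}F(t+s,X_s)\,\ud s\le C\eps\qquad\text{for all }(t,x).
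\end{equation}

Take $\chi\in C_c^\infty(\R^d)$ with $\chi\ge\1_{B_R}$. For a bounded Borel function $F_0$ with compact support, let $P(t,x)=\E\int_0^{T-t}F_0(t+s,X_s)\,\ud s$. Then
\[
\int_0^T\!\!\int\chi F_0\,\ud y\,\ud t=\int\chi P(0,\cdot)\,\ud y-\int_0^T\!\!\int P\,(\cL^\gamma)^*\chi\,\ud y\,\ud t .
\]
For smooth $F_0$ this follows from $\cG^\gamma P=-F_0$, and the general case follows by a monotone class argument. Since $b,\sigma\in C^2$, the function $(\cL^\gamma)^*\chi$ is bounded uniformly in $\gamma$. Take $F_0=F\1_{B_R}$ and use \eqref{eq:pot}.
\end{proof}

\begin{proof}[\bf Proof of Theorem \ref{thm:regions}]
(i) We may assume that $\mu:=C_0\gamma\le1$. Lemma \ref{lem:tube} gives $\cS^\gamma_{-\mu}\subset\cS^0\subset\cS^\gamma_\mu$. So the symmetric difference of $\cS^\gamma$ and $\cS^0$ lies in $\cS^\gamma_\mu\setminus\cS^\gamma_{-\mu}$. Since $|\Theta|\le|\mu-\Theta^\gamma|+C\gamma$, the claim follows from Lemma \ref{lem:occ}.

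(ii) Let $X^\gamma$ be the state for the fixed control. By \cite[Prop.\ 4.1]{BDP}, we have $\E[\sup_t|X^\gamma_t-X^0_t|]\le C\gamma$. Fix $\delta\in(0,1]$. The event $\{C_0(\gamma+\sup_t|X^\gamma_t-X^0_t|)\le\delta\}$ has probability tending to one. On it, Lemma \ref{lem:tube} gives
\[
\theta^0_{\lambda+\delta}(\xi)\le\theta^\gamma_\lambda(\xi)\le\theta^0_{\lambda-\delta}(\xi).
\]
The same bounds hold for $\theta^0_\lambda(\xi)$. Convergence in probability follows at every continuity point of the monotone function $\lambda\mapsto\E[\theta^0_\lambda(\xi)]$.
\end{proof}

\section{Relaxation of the conditions in the selection theorem}\label{sec:ext}

The investment models that motivate \cite{BDP} have exogenous random factors, and their controls are often irreversible. Theorem \ref{thm:bdi} is not available in that setting. Within Sections \ref{sec:dual} and \ref{sec:conv}, however, it is used only through Proposition \ref{prop:pure}.

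\begin{theorem}\label{thm:random}
Let Assumption \ref{ass:cvx}(i) hold, let $f$ be continuous and positive, and restrict the directions $n_t$ to a closed convex cone $\cC\ne\{0\}$. Let $\Theta(t,y)$ be a random field, progressively measurable for the filtration of $W$ and bounded from below, with $\E\int_0^T|\Theta(t,0)|\,\ud t<\infty$. Suppose that it is convex, $C^1$ and uniformly Lipschitz in $y$, and that it satisfies Assumption \ref{ass:cvx}(iii) in place of $h$. Put $U^\gamma=\inf_\xi\sup_\tau\E[R_\tau]$, over integrable controls, and assume $U^0>0$.

Then optimal controls and optimal survival processes exist for every $\gamma$. Parts (i) and (iii) of Theorem \ref{thm:main} hold, with $\Theta$ and $U^\gamma$ in place of $h$ and $v^\gamma(0,x)$. Any optimal survival processes $Z^\gamma$ converge to $Z^*$ weakly in $L^2$ as $\gamma\downarrow0$.
\end{theorem}

\begin{proof}
Replace \eqref{eq:feas} by the condition $f(t)Z_t|n|+\langle p_t,n\rangle\ge0$ for all $n\in\cC$. Like \eqref{eq:feas}, it defines a closed convex cone of pairs $(Z_t,p_t)$, and it makes the second integrand in \eqref{eq:gap} non-negative. In Lemma \ref{lem:strong}, let $\alpha$ take values in $\cC$. Feasibility then follows by testing with $\alpha=Nn\1_{\{fZ|n|+\langle p,n\rangle<0\}}$, for $n$ in a countable dense subset of $\cC$. In Lemma \ref{lem:exist}, the restriction on directions is preserved by convex combinations and weak limits.

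The proofs of Lemma \ref{lem:exp} and Propositions \ref{prop:rot} and \ref{prop:unique} are unchanged, because $\Theta$ is a functional of $W$ and is unaffected by rotations and reflections of the other noises. We conclude as in the proof of Theorem \ref{thm:main}, using Lemma \ref{lem:strong} instead of Proposition \ref{prop:pure}.
\end{proof}

Without monotonicity, the law of the equilibrium stopping time still converges for a generic stopping payoff. Adding a constant to $g$ changes no strategy, so we ignore the sign of $g$.

\begin{proposition}
Fix $x$ and data $b,\sigma,f,h$ as in Assumption \ref{ass:gen} and Assumption \ref{ass:cvx}(i)--(ii). For $g$ in a dense $G_\delta$ subset of $C^3([0,T])$, the law of $\theta^\gamma(\xi^\gamma)$ converges as $\gamma\downarrow0$. The limit does not depend on the choice of the optimal controls $\xi^\gamma$.
\end{proposition}

\begin{proof}
Let $\cD_h^0$ be the dual functional for $g=0$. The feasible set does not depend on $g$. By Lemma \ref{lem:strong},
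\[
v^0(0,x)=\max_{k\text{ feasible}}\Big\{\cD^0_h(k)+g(0)+\int_0^Tg'(t)\,\E[Z_t]\,\ud t\Big\}.
\]
This is a continuous convex function of $g$ on a separable Banach space. By Mazur's theorem, it is G\^ateaux differentiable on a dense $G_\delta$ set. Each maximiser defines a subgradient. So, for $g$ in that set, the function $t\mapsto\E[Z_t]$ is the same for all elements of $\cK^0$. By Proposition \ref{prop:pure} and Lemma \ref{lem:exp}, $t\mapsto\P(\theta^\gamma(\xi^\gamma)>t)$ converges weakly in $L^2([0,T])$ to this function.
\end{proof}

\end{document}
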